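# Optimal block diagonal splittings for functions of sparse matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function of a banded matrix can be approximated by a signed sum of three block diagonal matrices, whose blocks are functions of small principal submatrices. We determine what replaces the number three for other sparsity patterns. We consider splittings that depend on the matrix only through its sparsity graph and whose blocks have diameters bounded independently of the matrix size. On a class of graphs, the least number of terms that allows exactness for polynomials of any prescribed degree is $2d+1$, where $d$ is the asymptotic dimension of the class. With fewer terms, arbitrary accuracy is out of reach in the worst case, even for the diagonal of a single continuous non-polynomial function. On the $d$-dimensional grid, with blocks of side $s$ and $2q-1$ or $2q$ terms, $q\le d$, the best worst-case error of the normalized trace has order $s^{-q}$, up to logarithms, for analytic non-polynomial functions. Finally, we allow any number of terms and real coefficients on classes of bounded degree. For symmetric matrices, the constant that relates the error to best polynomial approximation can then be made $2+\varepsilon$ if the class has Yu's property A. Otherwise it grows exponentially with the polynomial degree.

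## 1 Introduction

Many algorithms for a function $f(A)$ of a large sparse matrix rest on the fact that its entries are essentially determined by nearby entries of $A$. This locality underlies sparse polynomial approximation [2], probing [10], and methods that extract selected entries from functions of principal submatrices [5, 14, 16].

For banded $A$, Cortinovis, Kressner, and Massei [7, Section 5] derived a particularly simple method from low-rank updates. Their *block diagonal splitting algorithm* returns
$$
f(A)\approx f(D)+f(B)-f(C), \tag{1}
$$
where $D$ and $B$ collect two staggered families of diagonal blocks of $A$ and $C$ collects their intersections. For bandwidth $b$ and block size $2mb$, formula (1) is exact for polynomials of degree $m$. For symmetric $A$, its spectral norm error is at most four times the error of best polynomial approximation on the spectral interval. The method needs no information on the spectrum. Since it uses the function of each block in its entirety, the approximate trace requires only the eigenvalues of the blocks.

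In this work we ask why (1) has three terms, and how many are needed for a mesh, a tree, or a network.

Signed sums over overlapping subsystems are well established in physics. Examples are the cluster variation method [15], linked-cluster expansions [18], and the LS3DF method [20], whose signs cancel artificial boundary effects as in (1). The standard constructions suggest an answer that is exponential in the dimension. On a $d$-dimensional grid, the tensor product of (1) and the patching scheme of [20] cover a typical point $3^d$ times. Inclusion–exclusion over $d+1$ families of disjoint blocks gives $2^{d+1}-1$ terms. We are not aware of any earlier lower bound.

We consider splittings that depend on $A$ only through its graph, with blocks whose diameters are bounded independently of the matrix size, and we prove the following.

- The optimal number of terms is $2d+1$, where $d$ is Gromov's asymptotic dimension [12] of the class of graphs (Theorem 9). It is three for trees, five for planar graphs, and seven for three-dimensional grids. The lower bound allows arbitrary real coefficients, which may be tailored to one non-polynomial function $f$.
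- On grids, each additional pair of terms gains one order of algebraic convergence for the trace, until exponential convergence sets in at $2d+1$ terms (Theorem 12). Here $f$ is analytic and not a polynomial, and orders are meant up to logarithms.
- For bounded degree and any number of terms, the best error constant for symmetric matrices is either arbitrarily close to $2$ or exponentially large in the polynomial degree. Yu's property A [21] decides between the two cases (Theorem 13).

We also show that the constant four of [7] is asymptotically optimal among splittings with contiguous blocks of the same maximal size (Proposition 4). All lower bounds refer to the worst matrix with a given pattern. Those on the number of terms do not apply to methods that discard part of the function of a block.

Several ingredients have precedents. Working through $d+1$ families of separated regions in turn is familiar from quantum algorithms [3], and [13] contains a multiplicative analogue of (1). Covers of multiplicity $d+1$, and the depth of a point in the sets of a cover, are standard tools for asymptotic dimension; see, e.g., [4]. The obstruction in Theorem 13 is a form of the failure of operator norm localization [6, 19].

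The paper is structured as follows. Section 2 defines splittings and determines their error constants. Section 3 contains the construction, and Section 4 the matching lower bounds. Section 5 treats real coefficients, and Section 6 concludes.

## 2 Splittings and their error constants

Let $G=(V,E)$ be a finite graph with $n$ vertices. Distances, diameters, and balls $B(x,\rho)$ refer to the shortest path metric of $G$. A vertex set is connected if it induces a connected subgraph. Walks may stay at a vertex during a step.

A matrix $A$ has *pattern* $G$ if $a_{xy}=0$ for all distinct nonadjacent $x,y$. For $S\subseteq V$, we write $A_S$ for the principal submatrix and $f[A_S]$ for $f(A_S)$ padded with zeros to size $n\times n$. Empty sets contribute zero to all sums.

**Definition 1.** A *splitting* on $G$ is a finite list of nonempty *blocks* $S_i\subseteq V$ with nonzero real coefficients $c_i$. It defines the approximation
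$$
F(f,A):=\sum_i c_i\,f[A_{S_i}].
$$

- It has *degree* $m$ if $F(p,A)=p(A)$ for all $A$ with pattern $G$ and all $p\in\Pi_m$, the polynomials of degree at most $m$.
- Its *width* is the largest diameter of a block.
- Its *overlap* is $\max_x\#\{i:x\in S_i\}$, and its *weight* is $\Lambda:=\max_x\sum_{i:\,x\in S_i}|c_i|$.
- It has *$N$ terms* if the list can be divided into $N$ groups, each consisting of pairwise disjoint blocks with a common coefficient $+1$ or $-1$.

A splitting with $N$ terms has overlap and weight at most $N$. We prove upper bounds for the number of terms and lower bounds for the overlap.

Replacing each block by its connected components, merging equal blocks, and dropping zero coefficients leaves $F$ unchanged. It does not increase the width, overlap, or weight. We call the result *reduced*.

### 2.1 Exactness results and convergence

For a nonempty set $X\subseteq V$, define
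$$
w(X):=\sum_{i:\,X\subseteq S_i}c_i .
$$
The following lemma extends the path counting in [7, Theorem 12].

**Lemma 2.** *A splitting has degree $m$ if and only if $w(X)=1$ for the vertex set $X$ of every walk of length at most $m$. If $w(X)=1$ for the vertex set of every closed walk from $x$ of length at most $k$, then $F(p,A)_{xx}=p(A)_{xx}$ for $p\in\Pi_k$.*

*Proof.* Expanding the matrix powers gives
$$
\big(A^k-F(z^k,A)\big)_{xy}=\sum_{x=v_0,\dots,v_k=y}\big(1-w(\{v_0,\dots,v_k\})\big)\,a_{v_0v_1}\cdots a_{v_{k-1}v_k},
$$
where the sum runs over walks. This proves sufficiency in both claims. For necessity, regard the entries of $A$ as indeterminates. Walks from $x$ that produce the same monomial have the same vertex set $X$. The coefficient of that monomial is therefore a positive multiple of $1-w(X)$. ∎

Let $W(A)$ denote the numerical range, and set $E_m(f,\mathbb E):=\min_{p\in\Pi_m}\|f-p\|_{\mathbb E}$, with the supremum norm on $\mathbb E$. For Hermitian $A$ we take $f$ continuous on $W(A)$ and set $\kappa=1$. Otherwise we take $f$ analytic near $W(A)$ and set $\kappa=1+\sqrt2$.

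The *error constant* of a splitting of degree $m$ is the least $C$ such that
$$
\|f(A)-F(f,A)\|_2\le C\,E_m(f,W(A))
$$
for all real symmetric $A$ with pattern $G$ and all continuous $f$.

**Proposition 3.** *A splitting of degree $m$ satisfies*
$$
\|f(A)-F(f,A)\|_2\le\kappa(1+\Lambda)\,E_m(f,W(A)).
$$
*For any splitting, a diagonal entry that is exact on $\Pi_k$ has error at most $\kappa(1+\Lambda)E_k(f,W(A))$. If $G$ is connected, the splitting is reduced and of degree $m$, and $V$ is not a block, then the error constant equals $1+\Lambda$.*

*Proof.* Let $g=f-p$ for a polynomial $p$. Since $W(A_S)\subseteq W(A)$, we have $\|g(A_S)\|_2\le\kappa\|g\|_{W(A)}$ for every $S$, by the spectral theorem or by the Crouzeix–Palencia theorem [8]. For unit vectors $u,v$, the Cauchy–Schwarz inequality gives
$$
|v^*F(g,A)u|\le\kappa\|g\|_{W(A)}\sum_i|c_i|\,\|u_{S_i}\|_2\|v_{S_i}\|_2\le\kappa\Lambda\|g\|_{W(A)} .
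$$
Both upper bounds follow because $F$ is linear in $f$.

For the last claim, let $x$ attain the maximum defining $\Lambda$, and let $\Gamma$ be the adjacency matrix of $G$. Consider
$$
A=e_xe_x^T+\tau\big(\Gamma+\operatorname{diag}(t)\big),\qquad \tau>0,\quad t\in(0,1)^V .
$$
For connected $S\ni x$, the largest eigenvalue $\lambda_S$ of $A_S$ is simple and has a positive eigenvector. Hence $\lambda_S$ is strictly increasing in $t_y$ for $y\in S$, and it is independent of $t_y$ for $y\notin S$. For almost every $t$, the numbers $\lambda_S$ are therefore pairwise distinct.

Fix such a $t$ for each $\tau$. Choose a continuous $f$ with $|f|\le1$, $f(\lambda_V)=1$, and $f(\lambda_{S_i})=-\operatorname{sign}c_i$ whenever $x\in S_i$. As $\tau\to0$, the normalized eigenvectors tend to $e_x$, uniformly in $t$. Thus $(f(A)-F(f,A))_{xx}\to1+\Lambda$, while $E_m(f,W(A))\le1$. ∎

### 2.2 The banded case

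**Proposition 4.** *Let $G$ be the pattern of $n\times n$ matrices of bandwidth $b$, and let $1\le\beta:=mb<s<n$. Among splittings of degree $m$ whose blocks are intervals of at most $s$ indices, the least error constant lies between*
$$
\frac{2s}{s-\beta}\Big(1-\frac\beta n\Big)\qquad\text{and}\qquad\frac{2s}{s-\beta}.
$$

*Proof.* An interval contains a walk if and only if it contains the smallest interval around that walk. By Lemma 2, degree $m$ therefore means that $w(X)=1$ for all intervals $X$ of at most $\beta+1$ indices.

For the upper bound, take all integer intervals of $s$ elements with coefficient $1/(s-\beta)$ and all those of $\beta$ elements with coefficient $-1/(s-\beta)$, intersected with $V$. An interval of $k\le\beta+1$ indices lies in $s-k+1$ of the former and in $\beta-k+1$ of the latter. Hence the degree is $m$, and $\Lambda\le(s+\beta)/(s-\beta)$.

For the lower bound, let the splitting be reduced. Write $\ell_i=|S_i|$ and let $\sum'$ denote summation over the blocks with $\ell_i\ge\beta$. Summing $w(X)=1$ over the intervals of $\beta+1$ indices, and over those of $\beta$ indices, gives
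$$
{\sum}'c_i(\ell_i-\beta)=n-\beta,\qquad{\sum}'c_i(\ell_i-\beta+1)=n-\beta+1 .
$$
Thus $\sum'c_i=1$ and $\sum'c_i\ell_i=n$. The affine function $\varphi(\ell)=((s+\beta)\ell-2s\beta)/(s-\beta)$ has $\varphi(\beta)=-\beta$ and $\varphi(s)=s$, so $|\varphi(\ell)|\le\ell$ on $[\beta,s]$. Therefore
$$
n\Lambda\ge\sum_i|c_i|\ell_i\ge{\sum}'c_i\varphi(\ell_i)=\frac{(s+\beta)n-2s\beta}{s-\beta},
$$
and Proposition 3 applies. ∎

For $s=2mb$, the lower bound is $4(1-mb/n)$. No choice of intervals and real coefficients improves asymptotically on (1) at this block size.

## 3 A splitting algorithm with $2d+1$ terms

### 3.1 Construction from local updates

The *$r$-components* of a set $Y\subseteq V$ are the classes of the equivalence relation on $Y$ generated by $\operatorname{dist}(x,y)\le r$. The $m$-neighborhoods of distinct $2m$-components are disjoint.

The idea is to delete the rows and columns in sets $Y_0,Y_1,\dots$ one set at a time. Each deletion changes the matrix function by an update that can be approximated separately near each $2m$-component.

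**Algorithm 1** (splitting for a general pattern).

*Input:* $A$, $f$, an integer $m\ge1$, and sets $Y_0,\dots,Y_\ell\subseteq V$.

1. Set $M_0=V$ and $M_{j+1}=M_j\setminus Y_j$.
2. Let $\mathcal U_j$ be the family of $m$-neighborhoods in $G$ of the $2m$-components of $Y_j$.
3. Return
$$
F(f,A)=\sum_{j=0}^{\ell}\sum_{U\in\mathcal U_j}f[A_{U\cap M_j}]-\sum_{j=0}^{\ell-1}\sum_{U\in\mathcal U_j}f[A_{U\cap M_{j+1}}]. \tag{2}
$$

**Theorem 5.** *The splitting (2) has $2\ell+1$ terms, and $w(X)=1$ for every set $X$ of diameter at most $m$ that meets $Y_0\cup\dots\cup Y_\ell$. If the sets $Y_j$ cover $V$, then it has degree $m$ and*
$$
\|f(A)-F(f,A)\|_2\le\kappa(2\ell+2)\,E_m(f,W(A)),
$$
$$
\max_x|f(A)_{xx}-F(f,A)_{xx}|\le\kappa(2\ell+2)\,E_{2m+1}(f,W(A)).
$$

*Proof.* Each family $\mathcal U_j$ consists of disjoint sets, which gives the number of terms. Let $j$ be the first index for which $X$ meets $Y_j$, and consider the contribution of each index $i$ to $w(X)$.

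- For $i<j$ we have $X\subseteq M_{i+1}\subseteq M_i$, so the positive and negative contributions cancel.
- For $i=j$ we have $X\subseteq M_j$ and $X\not\subseteq M_{j+1}$. Moreover, $X$ lies in exactly one $U\in\mathcal U_j$. The contribution is $1$.
- For $i>j$ we have $X\not\subseteq M_i$, and there is no contribution.

Walks of length at most $m$ and closed walks of length at most $2m+1$ have diameter at most $m$. Lemma 2 and Proposition 3 give the remaining claims. ∎

### 3.2 Algorithm 1 for meshes

**Corollary 6.** *Suppose that $V\subset\mathbb R^d$ and that adjacent vertices have distance at most $h$ in the maximum norm. For every $m\ge1$ there is a splitting of degree $m$ with $2d+1$ terms, each block of which lies in a cube of side $2(d+1)mh$. It satisfies the bounds of Theorem 5 with $\ell=d$.*

*Proof.* Let $r=2mh$ and $I_j=(jr,(j+1)r]+(d+1)r\mathbb Z$ for $j=0,\dots,d$. Let $Y_j$ consist of the vertices with no coordinate in $I_j$. There are $d$ coordinates and $d+1$ disjoint sets $I_j$, so the $Y_j$ cover $V$.

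Each $Y_j$ lies in a union of half-open cubes of side $dr$. Points in different cubes differ by more than $r$ in some coordinate, so their graph distance exceeds $2m$. A $2m$-component thus lies in one cube, and its $m$-neighborhood lies in a cube of side $dr+2mh$. ∎

For $d=1$ we recover the three terms and the constant four of [7], with larger blocks. For a quasi-uniform mesh with cells of size comparable to $h$ and fixed $d$, the blocks have $\mathcal O(m^d)$ indices. Assuming cubic cost per block, Algorithm 1 then requires $\mathcal O(m^{2d}n)$ operations. Its blocks are larger than those of the tensor product formula, and we do not claim a lower operation count.

## 4 Lower bounds on the number of terms

### 4.1 Two lemmas

The first lemma explains the factor two in $2d+1$. As a ball grows, a block with a significant coefficient can stop containing it only if another block does so at the same time.

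**Lemma 7.** *Let $q,r\ge1$ be integers, $k=2q^2r+1$, and $\delta=1/(4q+2)$. Suppose that a splitting has overlap at most $2q$, and that $|w(X)-1|\le\delta$ for all connected $X$ with $|X|\le k$. Then $V$ is the union of $q$ sets, every $r$-component of which is contained in a block.*

*Proof.* For $x\in V$ and $\rho\in\{0,r,\dots,qr\}$, let
$$
I(x,\rho):=\{i:B(x,\rho)\subseteq S_i\}.
$$
For each block that contains $x$ but not $B(x,\rho)$, choose a shortest path from $x$ to a point of $B(x,\rho)$ outside that block. Let $X$ consist of $x$ and these paths. Then $X\subseteq B(x,\rho)$ is connected and has at most $2q\rho+1\le k$ vertices. The blocks containing $X$ are exactly those indexed by $I(x,\rho)$. Hence
$$
\Big|\sum_{i\in I(x,\rho)}c_i-1\Big|\le\delta. \tag{3}
$$

Let $I^*(x,\rho)$ consist of those $i\in I(x,\rho)$ with $|c_i|>2\delta$. This set is nonempty, since otherwise the sum in (3) would have modulus at most $4q\delta<1-\delta$. Define
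$$
Y_j:=\{x: I^*(x,jr)=I^*(x,(j+1)r)\},\qquad j=0,\dots,q-1 .
$$

Suppose that $x\notin Y_j$. Then $I(x,jr)\setminus I(x,(j+1)r)$ contains an index with $|c_i|>2\delta$. By (3), the coefficients in this difference have a sum of modulus at most $2\delta$. The difference therefore contains at least two indices. If this happened for every $j$, then $|I(x,0)|\ge2q+|I(x,qr)|\ge2q+1$, which exceeds the overlap. Thus the sets $Y_j$ cover $V$.

Finally, let $x,y\in Y_j$ have distance at most $r$. Then $B(y,jr)\subseteq B(x,(j+1)r)$, and so
$$
I^*(x,jr)=I^*(x,(j+1)r)\subseteq I^*(y,jr).
$$
By symmetry, equality holds. The nonempty set $I^*(\cdot,jr)$ is thus constant on each $r$-component of $Y_j$, and any block that it indexes contains the component. ∎

The second lemma shows that one non-polynomial function suffices to detect $w(X)\ne1$. Let $\mathcal H_X$ be the set of real symmetric matrices indexed by $X$, with the pattern induced by $G$ and with norm at most one. For $H\in\mathcal H_X$, set
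$$
e_X(H):=\operatorname{tr}f(H)-\sum_ic_i\operatorname{tr}f(H_{S_i\cap X}).
$$
If $A$ is the direct sum of $H$ and a symmetric matrix of norm at most one on $V\setminus X$, then $e_X(H)$ is the sum over $X$ of the diagonal entries of $f(A)-F(f,A)$.

**Lemma 8.** *Let $f\in C[-1,1]$ be real and not a polynomial, and let $k\ge1$. There is $\gamma=\gamma(f,k)>0$ such that, for every graph, every splitting, and every connected $X$ with $|X|\le k$,*
$$
\max_{\mathcal H_X}e_X-\min_{\mathcal H_X}e_X\ge\gamma\,|w(X)-1|.
$$

*Proof.* If $|X|=1$, then $e_X(t)=(1-w(X))f(t)$, and $f$ is not constant.

Otherwise, let $T$ be a spanning tree of $X$. For a set $J$ of edges of $T$, let $\Gamma_J$ be the adjacency matrix of $(X,J)$. For $|t|+k|\tau|\le1$, define
$$
H_J:=tI+\tau\Gamma_J\in\mathcal H_X,\qquad\varphi_T(t,\tau):=\sum_J(-1)^{|J|}\operatorname{tr}f(H_J).
$$
If $X\not\subseteq S_i$, then some edge of $T$ has an endpoint outside $S_i$. Adding this edge to $J$ or removing it changes $(-1)^{|J|}$ but not $(H_J)_{S_i\cap X}$. Consequently,
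$$
\sum_J(-1)^{|J|}e_X(H_J)=(1-w(X))\,\varphi_T(t,\tau).
$$
Half of the signs on the left are positive, so the oscillation of $e_X$ is at least $2^{-k}|1-w(X)|\,|\varphi_T(t,\tau)|$. There are finitely many trees with at most $k$ vertices, up to isomorphism. It remains to show that no $\varphi_T$ vanishes identically.

Suppose that $\varphi_T\equiv0$. Let $f_\xi$ be the convolution of $f$ with a smooth mollifier supported in $[-\xi,\xi]$. Then $\sum_J(-1)^{|J|}\operatorname{tr}f_\xi(tI+\tau\Gamma_J)=0$ for $|t|+k|\tau|<1-\xi$. Differentiating $a:=2(|X|-1)$ times with respect to $\tau$ at $\tau=0$ yields
$$
f_\xi^{(a)}(t)\sum_J(-1)^{|J|}\operatorname{tr}\Gamma_J^{\,a}=0 .
$$
By inclusion–exclusion, the sum equals, up to sign, the number of closed walks along the edges of $T$ that have length $a$ and use every edge. This number is positive. Hence $f_\xi\in\Pi_{a-1}$ on $(-1+\xi,1-\xi)$. Letting $\xi\to0$ shows that $f$ is a polynomial, a contradiction. ∎

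### 4.2 The optimal number of terms

A class $\mathcal G$ of finite graphs has *asymptotic dimension* at most $d$ if, for every integer $r\ge1$, there is $D(r)$ with the following property: the vertex set of each $G\in\mathcal G$ is the union of $d+1$ sets whose $r$-components have diameter at most $D(r)$. If one can take $D(r)=\mathcal O(r)$, the class has *Assouad–Nagata dimension* at most $d$; see [1].

**Theorem 9.** *Let $\mathcal G$ be a class of finite graphs, let $d\ge0$ be an integer, and let $f\in C[-1,1]$ be real and not a polynomial. The following statements are equivalent.*

*(a) The class $\mathcal G$ has asymptotic dimension at most $d$.*

*(b) For every $m\ge1$ there is $D$ such that each $G\in\mathcal G$ has a splitting of degree $m$ with $2d+1$ terms and width at most $D$.*

*(c) For every $\eta>0$ there is $D$ such that each $G\in\mathcal G$ has a splitting of overlap at most $2d+2$ and width at most $D$ for which*
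$$
\max_x|f(A)_{xx}-F(f,A)_{xx}|\le\eta
$$
*holds for all real symmetric $A$ with pattern $G$ and $\|A\|_2\le1$.*

*Moreover, (b) holds with $D=\mathcal O(m)$ if and only if $\mathcal G$ has Assouad–Nagata dimension at most $d$.*

*Proof.* If (a) holds, apply Algorithm 1 to a cover for $r=2m$. Theorem 5 gives (b) with width at most $D(2m)+2m$.

Statement (b) implies (c) by Proposition 3 and the Weierstrass theorem.

Assume (c) and fix $r$. Take $q=d+1$, with $k$ and $\delta$ as in Lemma 7, and choose $\eta=\gamma(f,k)\delta/(2k)$. Let $X$ be connected with $|X|\le k$. Testing with $A=H\oplus0$ gives $|e_X(H)|\le k\eta$ for all $H\in\mathcal H_X$. Lemma 8 then yields $|w(X)-1|\le\delta$. By Lemma 7, $V$ is the union of $d+1$ sets whose $r$-components have diameter at most $D$. This is (a).

For the last claim, the width $D(2m)+2m$ proves one direction. Conversely, a connected set of at most $k$ vertices is the vertex set of a walk of length at most $2(k-1)=4q^2r$. By Lemma 2, a splitting as in (b) of degree $m=4q^2r$ satisfies the assumptions of Lemma 7. Its width is $\mathcal O(r)$. ∎

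In particular, let the asymptotic dimension equal $d\ge1$. Then splittings of overlap at most $2d$ have a positive worst-case error on $\mathcal G$ that no increase of the uniform bound on the width can remove. If the asymptotic dimension is infinite, the same is true for every fixed overlap.

Bonamy et al. [1, Theorems 1.1 and 1.4, Corollary 1.10] proved three results that apply here. Proper minor-closed classes have asymptotic dimension at most two. Classes of bounded treewidth have asymptotic dimension at most one. Graphs embeddable in a fixed surface have Assouad–Nagata dimension two. Since paths have asymptotic dimension one, we obtain the following.

**Corollary 10.** *In the sense of Theorem 9(b), three terms suffice for every class of bounded treewidth, and five suffice for every proper minor-closed class. For the graphs embeddable in a fixed surface, five terms and width $\mathcal O(m)$ suffice. Three terms are necessary for trees, and five are necessary for planar graphs.*

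This covers, for instance, linear finite elements on arbitrarily graded planar triangulations. A block of small diameter may, however, contain many indices when balls in $G$ grow quickly.

### 4.3 Grids and the convergence of the trace

Let $G$ be the grid $\{1,\dots,L\}^d$ with nearest-neighbor edges, so that $n=L^d$. We use the Hex theorem [11]: if a $q$-dimensional cubic grid is covered by $q$ sets, then one of them contains a chain that joins two opposite faces and whose consecutive points have distance at most one in the maximum norm. Such a chain lies in a single $q$-component.

**Corollary 11.** *On the grid, consider a splitting of degree at least $4d^3$ in which no block meets two opposite faces. Its overlap is at least $2d+1$. If its coefficients are integers, its error constant is at least $2d+2$.*

*Proof.* We may assume that the splitting is reduced. By Lemma 2, $w(X)=1$ for all connected $X$ with $|X|\le2d^3+1$. If the overlap were at most $2d$, Lemma 7 with $q=r=d$ would contradict the Hex theorem. For integer coefficients the weight is at least the overlap, and Proposition 3 applies. ∎

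Thus Corollary 6 is optimal in its number of terms and, for integer coefficients, in its constant.

An approximate trace can tolerate errors on a small fraction of the diagonal, so here fewer terms might seem sufficient. The next theorem quantifies the loss. We say that a splitting has *side* $s$ if every block lies in a cube with $s$ grid points per direction. We set
$$
\operatorname{err}(f):=\frac1n\max_A|\operatorname{tr}f(A)-\operatorname{tr}F(f,A)|,
$$
where $A$ ranges over the real symmetric matrices with pattern $G$ and $\|A\|_2\le1$.

**Theorem 12.** *Let $1\le q\le d$, and let $f\in C[-1,1]$ be real and not a polynomial.*

*(i) There is $c=c(f,q)>0$ such that every splitting of side $s<L$ and overlap at most $2q$ satisfies $\operatorname{err}(f)\ge c\,s^{-q}$.*

*(ii) If $s$ divides $L$ and $1\le m\le s/(2q)$, there is a splitting of side $s$ with $2q-1$ terms such that*
$$
\operatorname{err}(f)\le2q\Big(E_{2m+1}(f,[-1,1])+\Big(\frac{2dm}{s}\Big)^q\|f\|_{[-1,1]}\Big).
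$$

*Proof.* (i) The grid contains at least
$$
L^{d-q}\lfloor L/(s+1)\rfloor^q\ge n(4s)^{-q}
$$
disjoint $q$-dimensional subgrids with $s+1$ points per direction. Restrict the splitting to such a subgrid $Q$ by intersecting all blocks with $Q$. This preserves $w$ on subsets of $Q$ and does not increase the overlap. No restricted block meets two opposite faces of $Q$. By the Hex theorem and Lemma 7 with $r=q$, there is a connected set $X_Q\subseteq Q$ with
$$
|X_Q|\le k:=2q^3+1,\qquad|w(X_Q)-1|>\delta:=1/(4q+2).
$$

Let $A^+$ be the direct sum of maximizers of $e_{X_Q}$, one for each $Q$, and of the zero matrix on the remaining vertices. Define $A^-$ likewise with minimizers. The remaining vertices contribute equally to the signed trace errors for $A^+$ and $A^-$. By Lemma 8, these two errors differ by at least $\gamma(f,k)\,\delta\,n(4s)^{-q}$. One of them has modulus at least half of this amount.

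(ii) For $j=0,\dots,q-1$, let $I_j=\{2mj+1,\dots,2m(j+1)\}+s\mathbb Z$. Let $Y_j$ consist of the vertices with no coordinate in $I_j$, and apply Algorithm 1. Each $2m$-component of $Y_j$ lies in a cube with $s-2m$ points per direction, so the splitting has side $s$.

If $x$ lies in some $Y_j$, then the $(x,x)$ entry is exact on $\Pi_{2m+1}$ by Theorem 5 and Lemma 2. By Proposition 3, its error is at most $2qE_{2m+1}(f,[-1,1])$.

Every other vertex has a coordinate in each of the $q$ disjoint sets $I_j$. Such vertices form a fraction of at most $d^q(2m/s)^q$ of the grid, and each contributes at most $2q\|f\|_{[-1,1]}$. ∎

If $f$ is analytic near $[-1,1]$, choosing $m$ proportional to $\log s$ in (ii) gives $\operatorname{err}(f)=\mathcal O((\log s/s)^q)$. With $2d+1$ terms, Corollary 6 gives an error that decays exponentially in $s$. In three dimensions, the best possible rates with one, three, and five terms are therefore $s^{-1}$, $s^{-2}$, and $s^{-3}$ up to logarithms, and seven terms give exponential convergence.

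## 5 Splittings with real coefficients

We now place no restriction on the number of terms and ask how small the error constant can be. Since $\Lambda\ge w(\{x\})=1$, it is at least two in the setting of the last claim of Proposition 3.

A set $Z\subseteq V$ is a *$K$-separator* if all components of $G-Z$ have at most $K$ vertices. A class $\mathcal G$ of bounded degree has *property A* if, for every $\varepsilon>0$, there is $K$ such that each $G\in\mathcal G$ and each vertex weight $\nu\ge0$ admit a $K$-separator with $\nu(Z)\le\varepsilon\nu(V)$. This formulation is known as weighted hyperfiniteness. Its equivalence with Yu's definition is due to Sako; see [9, Section 1.3].

By the minimax theorem, it is equivalent to require a random $K$-separator with $\mathbb P(x\in Z)\le\varepsilon$ for every vertex $x$ [9, Lemma 4.1].

**Theorem 13.** *Let $\mathcal G$ be a class of graphs of maximum degree at most $\Delta$, where $\Delta\ge1$.*

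*(i) If $\mathcal G$ has property A, then for all $m\ge1$ and $\varepsilon>0$ there is $K$ such that each $G\in\mathcal G$ has a splitting of degree $m$, with blocks of size at most $K$, whose error constant is at most $2+\varepsilon$.*

*(ii) Otherwise there are $\sigma>1$ and continuous functions $f_m$ with $E_m(f_m,[-1,1])\le1$ for which the following holds. For every $K$ there are $G\in\mathcal G$ and a real symmetric $A$ with pattern $G$ and $\|A\|_2=1$ such that, for all $m$,*
$$
f_m(A_S)=0\ \text{ whenever }|S|\le K,\qquad\|f_m(A)\|_2\ge\tfrac12\sigma^m-1 .
$$
*In particular, every splitting of degree $m$ on $G$ with blocks of size at most $K$ has error constant at least $\frac12\sigma^m-1$.*

*(iii) In both cases, each $G\in\mathcal G$ has a splitting of degree $m$, with blocks of size at most $m+1$, whose error constant is at most $1+(2(\Delta+1)^2)^m$.*

*Proof.* (i) Let $0<\alpha<1$. Choose a random $K$-separator $Z$ with $\mathbb P(x\in Z)\le\alpha(\Delta+1)^{-2m}$ for all $x$, and set
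$$
Y:=\{x:B(x,2m)\cap Z=\emptyset\}.
$$
Then $\mathbb P(x\notin Y)\le\alpha$. The $m$-neighborhood of any $2m$-component of $Y$ lies in one component of $G-Z$, so it has at most $K$ vertices.

Draw independent copies $Y_0,Y_1,\dots$ of $Y$ until they cover $V$, which happens almost surely, and apply Algorithm 1. The result is a random splitting of degree $m$ with blocks of size at most $K$. Let $j(x)$ be the first index with $x\in Y_{j(x)}$. By (2), the vertex $x$ lies in at most $2j(x)+1$ blocks, and $\mathbb E\,j(x)\le\alpha/(1-\alpha)$.

Now assign to each set $S\subseteq V$ the expectation of its total coefficient. Exactness is preserved by averaging, and the resulting splitting has
$$
\Lambda\le1+\frac{2\alpha}{1-\alpha}.
$$
For small $\alpha$, Proposition 3 gives the claim.

(ii) There is $\varepsilon\in(0,1)$ such that, for every $K$, some $G\in\mathcal G$ carries a weight $\nu$ with $\nu(Z)>\varepsilon\nu(V)$ for all $K$-separators $Z$. Set $h=\varepsilon/\Delta$. Let $\omega_{xy}=\min(\nu_x,\nu_y)$ on edges and $\omega_{xy}=0$ elsewhere, and write $\omega(S,S')=\sum_{x\in S,\,y\in S'}\omega_{xy}$.

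We use a greedy removal argument, as in [9, Proposition 2.1]. Start from $R=V$. As long as there is a nonempty $S\subseteq R$ with $|S|\le K$ and $\omega(S,R\setminus S)\le h\,\omega(S,R)$, remove $S$ from $R$.

Suppose that this process exhausts $V$. The removed sets then partition $V$, and the edges between different parts have total weight at most $h\,\omega(V,V)\le\varepsilon\nu(V)$. Taking a lighter endpoint of each such edge gives a $K$-separator of weight at most $\varepsilon\nu(V)$, which is impossible. So the process stops at a nonempty set $R$. With $\mu_x:=\omega(\{x\},R)$, we have
$$
\omega(S,R\setminus S)>h\sum_{x\in S}\mu_x\qquad\text{for }\emptyset\ne S\subseteq R,\ |S|\le K. \tag{4}
$$
Applied to singletons, (4) shows that $\mu_x>0$ on $R$.

Define $a_{xy}=\omega_{xy}/\sqrt{\mu_x\mu_y}$ for $x,y\in R$, and let all other entries vanish. The symmetric matrix $A_R$ is similar to a stochastic matrix. Thus $\|A\|_2=1$, and $1$ is an eigenvalue of $A$.

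We bound the small principal submatrices by the standard Cheeger argument; see, e.g., [17]. It suffices to consider $S\subseteq R$ with $|S|\le K$. Let $u\ge0$ be a unit eigenvector of $A_S$ for the eigenvalue $\lambda=\|A_S\|_2$. Put $v_x=u_x/\sqrt{\mu_x}$ on $S$ and $v_x=0$ on $R\setminus S$. Summing over the edges within $R$, we have
$$
\sum\omega_{xy}(v_x\mp v_y)^2=1\mp\lambda .
$$
Apply (4) to the level sets $\{x:v_x^2>t\}\subseteq S$ and integrate over $t>0$. Together with the Cauchy–Schwarz inequality, this gives
$$
h=h\sum_x\mu_xv_x^2\le\sum\omega_{xy}|v_x^2-v_y^2|\le\sqrt{1-\lambda^2}.
$$
Hence $\|A_S\|_2\le\theta:=\sqrt{1-h^2}$ whenever $|S|\le K$.

Let $p_m(z)=T_m(z/\theta)$, with $T_m$ the Chebyshev polynomial, and set
$$
f_m:=p_m-\max\{-1,\min\{1,p_m\}\}.
$$
Then $|f_m-p_m|\le1$, and $f_m$ vanishes on $[-\theta,\theta]$. Moreover,
$$
f_m(1)=T_m(1/\theta)-1\ge\tfrac12\sigma^m-1,\qquad\sigma:=\sqrt{\frac{1+h}{1-h}} .
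$$
Neither $f_m$ nor $\sigma$ depends on $K$, which proves (ii).

(iii) We use the classical linked-cluster expansion
$$
F(f,A)=\sum_{X\text{ connected},\ |X|\le m+1}\ \sum_{S\subseteq X}(-1)^{|X\setminus S|}f[A_S].
$$
For nonempty $X'$, the sum of $(-1)^{|X\setminus S|}$ over $X'\subseteq S\subseteq X$ is one if $X=X'$ and zero otherwise. So $w(X')=1$ for all connected $X'$ with $|X'|\le m+1$, and the degree is $m$.

Every set $X\ni x$ in the outer sum is the vertex set of a walk of length $2m$ from $x$. There are at most $(\Delta+1)^{2m}$ such walks, and each $X$ has at most $2^m$ subsets containing $x$. Proposition 3 completes the proof. ∎

**Remark 14.** Part (ii) is not limited to splittings. Consider any method, possibly nonlinear or adaptive, that accesses $f$ only through the matrices $f(A_S)$ with $|S|\le K$. It returns the same output for $f_m$ and $-f_m$. For one of these two functions, its spectral norm error is at least $\frac12\sigma^m-1$.

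**Remark 15.** Families of expanders fail property A, already for uniform weights. Classes defined by a subexponential bound on the growth of balls have property A [9], although their asymptotic dimension can be infinite [1, Theorem 1.13]. On such classes the error constant can be close to two, but the overlap cannot remain bounded as $m$ grows.

## 6 Conclusions

The three terms of the block diagonal splitting algorithm reflect the fact that banded patterns are one-dimensional at large scales. For splittings that depend only on the pattern and have uniformly bounded width, asymptotic dimension $d$ calls for exactly $2d+1$ terms. On grids, fewer terms limit the trace of a non-polynomial function to an algebraic worst-case rate, which we have determined up to logarithms for analytic functions. For bounded degree and real coefficients, property A separates error constants close to two from exponentially large ones.

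Our results are theoretical, and we have not tested Algorithm 1 numerically. The constant in Lemma 8 is not explicit. It remains open whether a splitting adapted to one particular matrix, such as the discrete Laplacian, can use fewer terms.
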